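# An SSLE-Type Method of Centers for Inequality Constrained Minimax Problems: Convergence and Complexity Analysis without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jian, Ma and Zhang proved global and strong convergence of a sequential systems of linear equations (SSLE)-type algorithm for inequality constrained minimax problems. Their analysis needs linear independence at every point and, for strong convergence, second-order and strict complementarity conditions. We give a new algorithm that starts anywhere and solves one linear system per iteration, and we analyze it without these conditions. Suppose that the data are continuously differentiable and the iterates are bounded. Then either the iterates become strictly feasible and all accumulation points are Fritz John points, or all accumulation points are singular, meaning that the gradients of the active and most violated constraints are positively dependent. If the data are also subanalytic, the whole sequence converges, and the rate is polynomial when the gradients are locally Lipschitz. For $q$ functions with $L$-Lipschitz gradients and bounded values, and a positive margin parameter, an $\varepsilon$-Fritz John or $\varepsilon$-singular point is found with $O(L\max\{\varepsilon^{-2},q\})$ linear systems and evaluations. Each complementarity product at this point is at most $\varepsilon^2$. The hidden constant depends only on the range of the function values and on the margins.

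*Mathematics subject classification:* 90C30, 90C47, 90C60, 65K05.

*Key words:* Inequality constraints, Minimax problems, SSLE-type algorithm, Method of centers, Global and strong convergence, Iteration complexity.

## 1. Introduction

Minimizing the worst of finitely many costs is a basic task in engineering design and in discretized semi-infinite programming. We consider the problem

$$\min\ F(x)\quad\text{s.t.}\quad f_j(x)\le 0,\quad j\in J=\{m+1,\dots,m+l\},\tag{1.1}$$

where $F(x)=\max_{i\in I}f_i(x)$, $I=\{1,\dots,m\}$, and the $q:=m+l$ functions $f_i:\mathbb R^n\to\mathbb R$ are smooth and possibly nonconvex.

SSLE (or QP-free) methods replace quadratic programming subproblems by a few linear systems; see [2–4]. For (1.1), Jian, Ma and Zhang [1] gave such a method with an arbitrary starting point and two systems per iteration. They showed that accumulation points of bounded iterates are stationary if a linear independence condition holds at every point of $\mathbb R^n$ [1, Theorem 3.1]. They obtained convergence of the whole sequence for $C^2$ data by adding strict complementarity and a strong second-order sufficient condition [1, Theorem 3.2]. The first hypothesis fails whenever more than $n+1$ functions are active at one point, and the second excludes nonisolated solutions. No rate is given.

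More is known for methods with harder subproblems. Bolte and Pauwels [5] proved whole-sequence convergence of SQP-type methods on tame problems under a Mangasarian–Fromovitz constraint qualification (MFCQ). Li and Milz [6] find $\varepsilon$-Fritz John points without MFCQ, under a feasibility-reduction condition, with $O(\varepsilon^{-2})$ convex subproblems. Boob, Deng and Lan [7] solve their subproblems by an interior point method, and need $O(\sqrt l\,\varepsilon^{-2}\ln(1/\varepsilon))$ Newton steps under a uniform MFCQ.

The closest complexity results concern barrier methods. Hinder and Ye [8] find approximate Fritz John points with $O(\varepsilon^{-3})$ gradient steps, or with $O(\varepsilon^{-7/4})$ trust-region subproblems if the Hessians are Lipschitz. Dvurechensky and Staudigl [9] obtain $O(\varepsilon^{-2})$ for convex feasible sets with a self-concordant barrier. The recent LUR framework [10] runs unconstrained methods on a log barrier with parameter of order $\varepsilon$, in locally rebuilt coordinates, and reaches $\varepsilon$-KKT points at unconstrained rates. Thus the exponent 2 is not new in itself.

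We propose an SSLE-type algorithm with the following features.

- It starts anywhere, uses only first derivatives, and solves one linear system per iteration. It needs neither a Lipschitz constant nor a target accuracy.
- For $C^1$ data and bounded iterates, every accumulation point is a Fritz John point or a singular point (Definition 2.1). Under the independence hypothesis of [1], the iterates become strictly feasible after finitely many steps and every accumulation point is stationary (Theorem 3.1).
- If the data are also subanalytic, for example real analytic, the whole sequence converges without any constraint qualification or second-order condition (Theorem 3.2). The rate is polynomial if the gradients are locally Lipschitz (Theorem 4.2).
- Suppose that the gradients are $L$-Lipschitz, the function values stay bounded, and either a margin parameter $\kappa$ is positive or the start is strictly feasible. Then $O(L\max\{\varepsilon^{-2},q\})$ systems give an $\varepsilon$-Fritz John or $\varepsilon$-singular point, with each complementarity product at most $\varepsilon^2$ (Theorem 4.1). The constant involves no dimension, no gradient bound and no regularity modulus.

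We know of no earlier method based on linear systems with the third property, or with the bound in the fourth. Here one run has both.

The ingredients are classical. Lowering a level above the objective and recentering is the method of centers of Huard [11] and Renegar [12]; for minimax problems see [13]. The damped step comes from [14]. The scaling of the step radius by the multipliers and the dual estimate follow [8]. The curve argument in Section 3 follows Kurdyka [15]. The new device is a nonincreasing radius $r_k$, which controls both the centering test and the step length. It lets us charge the number and the total length of the steps to the decrease of the level.

Our results concern the new algorithm, not that of [1]. It has no working set and no quasi-Newton matrix, and it decreases an upper bound on $F$ rather than $F$ itself.

Section 2 states the algorithm, Section 3 proves global and strong convergence, Section 4 gives the complexity bounds, and Section 5 concludes.

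## 2. Description of Algorithm

We use the Euclidean norm and write

$$\varphi(x):=\max\{0,\ f_j(x),\ j\in J\},\qquad X:=\{x:\varphi(x)=0\},$$

$$J(x):=\{j\in J: f_j(x)=0\text{ or }f_j(x)=\varphi(x)\},\qquad g_i^k:=\nabla f_i(x^k).$$

**Assumption 2.1.** The functions $f_i$ $(i\in I\cup J)$ are continuously differentiable on $\mathbb R^n$.

**Definition 2.1.** Let $\varepsilon\ge0$. A point $x\in X$ is an *$\varepsilon$-Fritz John point* if some $\lambda\ge0$ with $\sum_{I\cup J}\lambda_i=1$ satisfies

$$\Big\|\sum_{i\in I\cup J}\lambda_i\nabla f_i(x)\Big\|\le\varepsilon,\qquad \lambda_i(F(x)-f_i(x))\le\varepsilon^2\ (i\in I),\qquad \lambda_j|f_j(x)|\le\varepsilon^2\ (j\in J).$$

It is *$\varepsilon$-stationary* if the same inequalities hold for some $\lambda\ge 0$ with $\sum_I\lambda_i=1$. A point $x\in\mathbb R^n$ is *$\varepsilon$-singular* if some $\lambda\ge0$ with $\sum_J\lambda_j=1$ satisfies

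$$\Big\|\sum_{j\in J}\lambda_j\nabla f_j(x)\Big\|\le\varepsilon,\qquad \lambda_j\min\{|f_j(x)|,\ \varphi(x)-f_j(x)\}\le\varepsilon^2\quad(j\in J).$$

We omit the prefix when $\varepsilon=0$.

**Remark 2.1.** A point $x$ is singular exactly when the gradients $\nabla f_j(x)$, $j\in J(x)$, are positively linearly dependent. For $x\in X$ this is the failure of MFCQ. A nonsingular Fritz John point has $\sum_I\lambda_i>0$ and is therefore stationary. Under [1, Assumption 2.1] there are no singular points.

At iteration $k$ we hold a point $x^k$, a level $\tau_k$, numbers $r_k\in(0,1]$ and $\nu_k\ge1$, and disjoint index sets $T_k\ne\emptyset$ and $C_k\subseteq J$. The functions in $T_k$ are kept below the level, and those in $C_k$ are kept negative. Put $E_k:=T_k\cup C_k$ and define the slacks

$$s_i(x,\tau):=\begin{cases}\tau-f_i(x),&i\in T_k,\\ -f_i(x),&i\in C_k,\end{cases}\qquad s_i^k:=s_i(x^k,\tau_k).$$

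Sums without a stated range run over $E_k$. When all slacks are positive, set

$$W_k:=\sum\frac1{s_i^k},\qquad \mu_k:=\Big(\sum_{i\in T_k}\frac1{s_i^k}\Big)^{-1},\qquad \rho_k:=\min\{r_k,\ (\nu_kW_k)^{-1/2}\}.\tag{2.1}$$

Note that $1/W_k\le\mu_k\le s_i^k$ for $i\in T_k$. With $A_k:=(g_i^k,\ i\in E_k)$ and $D_k:=\operatorname{diag}(s^k)$, our linear system is

$$\begin{pmatrix}\rho_k^{-2}\,\mathrm{Id}&A_k\\A_k^T&-D_k^2\end{pmatrix}\begin{pmatrix}d\\u\end{pmatrix}=\begin{pmatrix}0\\-s^k\end{pmatrix}.\tag{2.2}$$

From its solution $(d^k,u^k)$ we compute

$$v_i^k:=\frac{(g_i^k)^Td^k}{s_i^k},\qquad \delta_k:=\Big(\frac{\|d^k\|^2}{\rho_k^2}+\sum(v_i^k)^2\Big)^{1/2},\qquad\theta_k:=\min\{1,\delta_k\}.\tag{2.3}$$

**Lemma 2.1.** *Suppose that all $s_i^k$ are positive. Then:*

(i) *The system (2.2) has a unique solution, and $\sum v_i^k=-\delta_k^2$.*

(ii) *If $\delta_k\le\frac12$, then*

$$\tfrac12\le u_i^ks_i^k\le\tfrac32,\qquad\Big\|\sum u_i^kg_i^k\Big\|\le\frac{\delta_k}{\rho_k},\tag{2.4}$$

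*and $\lambda^k:=u^k/\sum u_i^k>0$ satisfies*

$$\Big\|\sum\lambda_i^kg_i^k\Big\|\le\frac{2\delta_k}{\rho_kW_k},\qquad\lambda_i^ks_i^k\le\frac3{W_k}.\tag{2.5}$$

(iii) *If $\delta_k\le\rho_k/(2r_k)$, then $\delta_k\le\frac12$, and $\hat\lambda^k:=u^k/\sum_{T_k}u_i^k$ satisfies*

$$\Big\|\sum\hat\lambda_i^kg_i^k\Big\|\le\frac{\mu_k}{r_k},\qquad\hat\lambda_i^ks_i^k\le3\mu_k.\tag{2.6}$$

*Proof.* (i) The Schur complement $\rho_k^{-2}\mathrm{Id}+A_kD_k^{-2}A_k^T$ is positive definite, so the matrix is invertible. The two block rows read

$$\sum u_i^kg_i^k=-\rho_k^{-2}d^k,\qquad u_i^ks_i^k=1+v_i^k.$$

Multiplying the first by $(d^k)^T$ gives $\sum(1+v_i^k)v_i^k=-\|d^k\|^2/\rho_k^2$, which is the claim.

(ii) We have $|v_i^k|\le\delta_k$ and $\|d^k\|\le\rho_k\delta_k$, so the two rows give (2.4). Then $\sum u_i^k\ge W_k/2$, and (2.5) follows.

(iii) Use $\rho_k\le r_k$, (2.4) and $\sum_{T_k}u_i^k\ge1/(2\mu_k)$. □

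We now state the algorithm. Quantities that a step does not mention keep their values.

**Algorithm 2.1.** *Parameter:* $\kappa\in[0,1)$. *Data:* $x^0\in\mathbb R^n$.

**Step 0 (Initialization).** Set $k:=0$, $r_0:=q^{-1/2}$, $\nu_0:=1$ and $C_0:=\{j\in J:f_j(x^0)<0\}$. If $C_0\neq J$, set $T_0:=J\setminus C_0$ and $\tau_0:=\varphi(x^0)+1$ (Phase I). Otherwise set $T_0:=I$ and $\tau_0:=F(x^0)+1$ (Phase II).

**Step 1 (Solving the linear system).** Compute (2.1), solve (2.2), and compute (2.3).

**Step 2 (Lowering the level).** If $\delta_k\le\rho_k/(2r_k)$, make a *level step*

$$\tau_{k+1}:=\tau_k-\tfrac12\mu_k,\qquad r_{k+1}:=\min\{r_k,\sqrt{\mu_k}\},$$

and go to Step 4.

**Step 3 (Centering).** Let $y^k:=x^k+d^k/(4\max\{1,\delta_k\})$. If all $s_i(y^k,\tau_k)$ are positive and

$$\sum\ln\frac{s_i(y^k,\tau_k)}{s_i^k}\ge\frac{\theta_k^2}{16},\tag{2.7}$$

set $x^{k+1}:=y^k$ (a *centering step*). Otherwise set $\nu_{k+1}:=2\nu_k$ (a *null step*).

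**Step 4 (Updating).** In Phase I, transfer every $j\in T_k$ with $f_j(x^{k+1})<-\kappa\tau_{k+1}$ to $C_{k+1}$. If no index is left, enter Phase II by setting $T_{k+1}:=I$ and $\tau_{k+1}:=F(x^{k+1})+1$. Set $k:=k+1$ and return to Step 1.

The algorithm generates an infinite sequence; a stopping test is given in Section 4. We write $\mathcal L$ for the set of level steps. A level step is called *shrinking* if $r_{k+1}<r_k$, in which case $\mu_k=r_{k+1}^2$.

**Remark 2.2.** The sets $C_k$ are nondecreasing. For $\kappa=0$ we have $C_k=\{j:f_j(x^k)<0\}$, so the method is strongly sub-feasible with respect to strict inequalities. Constraints that vanish at $x^0$ are initially treated as violated. There are two possibilities.

*Case A.* Phase II is reached. All later iterates are strictly feasible, and $F(x^k)<\tau_k$.

*Case B.* Phase I never ends.

**Lemma 2.2.** *Suppose that Assumption 2.1 holds. Then all slacks remain positive, so the algorithm is well defined, and $\tau_k>\varphi(x^k)$ in Phase I. Moreover:*

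(i) *Step 2 increases $-\sum\ln s_i$ by at most $\ln2$.*

(ii) *If $k\notin\mathcal L$, then $\theta_k>\rho_k/(2r_k)$ and $\|y^k-x^k\|\le\rho_k\theta_k/4$.*

(iii) *Iteration $k$ is not a null step if $4W_k\rho_k\omega_k\le\theta_k$, where*

$$\omega_k:=\max\{\|\nabla f_i(z)-g_i^k\|:\ i\in E_k,\ \|z-x^k\|\le\rho_k\theta_k/4\}.$$

*Proof.* Step 2 multiplies the slack with index $i\in T_k$ by $1-a_i$, where $a_i=\mu_k/(2s_i^k)$. These $a_i$ are positive and sum to $\frac12$. Hence the slacks stay positive and $\prod(1-a_i)\ge\frac12$, which proves (i). Step 3 preserves positivity by its test.

In Phase I, every $j\in T_k$ satisfies $f_j(x^k)\ge-\kappa\tau_k$. If $\tau_k>0$, then $\mu_k\le(1+\kappa)\tau_k<2\tau_k$, so the level stays positive. Therefore transferred constraints are negative, Step 4 preserves positivity, and $\tau_k>\varphi(x^k)$.

(ii) This follows from $\delta_k>\rho_k/(2r_k)$, $\rho_k\le r_k$ and $\|d^k\|\le\rho_k\delta_k$.

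(iii) Let $k\notin\mathcal L$ and $t=1/(4\max\{1,\delta_k\})$, so that $t\delta_k=\theta_k/4$. Write $s_i(y^k,\tau_k)/s_i^k=1-a_i$ with $a_i=tv_i^k+\eta_i$. The mean value theorem gives

$$\sum|\eta_i|\le W_k\omega_k\rho_k\theta_k/4\le\theta_k^2/16.$$

Thus $\|a\|\le\theta_k/4+\theta_k^2/16\le5\theta_k/16$, and the trial slacks are positive. Since $\ln(1-z)\ge-z-z^2$ for $|z|\le\frac12$, Lemma 2.1(i) yields

$$\sum\ln(1-a_i)\ge t\delta_k^2-\frac{\theta_k^2}{16}-\frac{25\theta_k^2}{256}\ge\frac{23\theta_k^2}{256}.$$

So (2.7) holds. □

The slacks dominate the gaps that appear in Definition 2.1:

$$\begin{aligned}&\text{Phase II:}&&F(x^k)-f_i(x^k)\le s_i^k\ \ (i\in I),\qquad |f_j(x^k)|=s_j^k\ \ (j\in J);\\&\text{Phase I:}&&\min\{|f_j(x^k)|,\ \varphi(x^k)-f_j(x^k)\}\le s_j^k\ \ (j\in J).\end{aligned}\tag{2.8}$$

## 3. Convergence Analysis

As in [1], we assume that the iterates are bounded.

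**Assumption 3.1.** The sequence $\{x^k\}$ is bounded.

Step 4 changes the index sets at most $l$ times. Fix $k_0$ such that it changes nothing for $k\ge k_0$, and write $T$ and $E$ for the final sets. From then on $\tau_k$ is nonincreasing and bounded below, so it converges to some $\tau_*$. Let $S\ge1$ bound all slacks, and put

$$B_k:=\sum\ln(S/s_i^k).$$

Every term of this sum is nonnegative. Therefore

$$B_k\ge0,\qquad S^{-1}e^{B_k/q}\le W_k\le qe^{B_k}.\tag{3.1}$$

For $k\ge k_0$, a level step increases $B_k$ by at most $\ln2$, a null step leaves it unchanged, and a centering step decreases it by at least $\theta_k^2/16$. By Lemma 2.2(ii), a centering step also satisfies

$$\|x^{k+1}-x^k\|\le\frac{4\rho_k}{\theta_k}(B_k-B_{k+1})\le8r_k(B_k-B_{k+1}).\tag{3.2}$$

**Lemma 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold. Then:*

(i) *The set $\mathcal L$ is infinite.*

(ii) *We have $r_k\to0$. Hence there are infinitely many shrinking steps, and $\|x^{k+1}-x^k\|\to0$.*

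(iii) *We have $W_k\to\infty$.*

*Proof.* (i) Suppose that $\mathcal L$ is finite. Eventually $r_k$ is constant and $B_k$ is nonincreasing, so $W_k$ is bounded above. Also $W_k\ge1/S$.

If there were infinitely many null steps, then $\nu_k\to\infty$ and $\rho_k\to0$. Uniform continuity of the gradients on bounded sets would give $\omega_k\to0$. But $\theta_k>\rho_k/2$ for $k\notin\mathcal L$, so Lemma 2.2(iii) excludes a null step once $8W_k\omega_k\le1$. Hence $\nu_k$ is eventually constant.

It follows that $\rho_k$ and $\theta_k$ stay away from zero, and all late iterations are centering steps. Then $B_k\to-\infty$, contradicting (3.1).

(ii) Since $\tau_k$ converges, $\mu_k\to0$ along $\mathcal L$. The claims follow from $r_{k+1}\le\sqrt{\mu_k}$ for $k\in\mathcal L$, the monotonicity of $r_k$, and $\|x^{k+1}-x^k\|\le r_k/4$.

(iii) For $k\ge k_0$, let $k'\ge k$ be the next level step. Then $qe^{B_k}\ge qe^{B_{k'}}\ge W_{k'}\ge1/\mu_{k'}$. So $B_k\to\infty$, and (3.1) gives the claim. □

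The *cone-continuity property* (CCP) [16] holds at $x^*\in X$ if, whenever $z^p\to x^*$, every limit of vectors $w^p\in\operatorname{cone}\{\nabla f_j(z^p):j\in J(x^*)\}$ belongs to $\operatorname{cone}\{\nabla f_j(x^*):j\in J(x^*)\}$. It is weaker than MFCQ.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold. Then:*

(i) *In Case A every accumulation point of $\{x^k\}$ is a Fritz John point. In Case B every accumulation point is singular.*

(ii) *If some accumulation point is nonsingular, then Case A occurs. Every nonsingular accumulation point is stationary.*

(iii) *At each shrinking step of Phase II, $x^k$ is $\sqrt3\,r_{k+1}$-stationary. Every accumulation point of these iterates at which CCP holds is stationary.*

*Proof.* (i) Let $x^*$ be an accumulation point. By (2.8), it suffices to find $\lambda\ge0$ with

$$\sum\lambda_i=1,\qquad\sum\lambda_i\nabla f_i(x^*)=0,\qquad\lambda_is_i(x^*,\tau_*)=0\quad(i\in E).\tag{3.3}$$

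Suppose that no such $\lambda$ exists. We derive a contradiction in three steps.

**Step A.** There are $\sigma,\eta>0$ such that, with $U:=\{x:\|x-x^*\|\le2\eta\}$,

$$\frac{2\delta_k}{\rho_kW_k}\ge\sigma\qquad\text{for all large $k$ with $x^k\in U$ and }\delta_k\le\tfrac12.\tag{3.4}$$

Otherwise there is a subsequence with $x^k\to x^*$, $\delta_k\le\frac12$ and $\delta_k/(\rho_kW_k)\to0$. By (2.5) and Lemma 3.1(iii), any accumulation point of the corresponding $\lambda^k$ would satisfy (3.3).

**Step B.** Let $x^k\in U$, with $k$ so large that (3.4) applies, $r_k<\sigma$ and $W_k\ge\sigma^{-2}$.

If $k\in\mathcal L$, then (3.4) gives $\sigma\le1/(r_kW_k)\le\mu_k/r_k$. Thus $\mu_k>r_k^2$, so the step is not shrinking, and

$$r_k\le\frac2\sigma(\tau_k-\tau_{k+1}).\tag{3.5}$$

If $k$ is a centering step, then $\rho_k/\theta_k\le2W_k^{-1/2}$. For $\delta_k>\frac12$ this follows from $\rho_k\le W_k^{-1/2}$. For $\delta_k\le\frac12$, (3.4) gives $\rho_k/\theta_k\le2/(\sigma W_k)\le 2W_k^{-1/2}$. Combining this bound with (3.1) and (3.2), we get

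$$\|x^{k+1}-x^k\|\le8\min\{r_k,\ \sqrt S\,e^{-B_k/(2q)}\}\,(B_k-B_{k+1}).\tag{3.6}$$

**Step C.** Shrinking steps occur infinitely often, and late ones occur outside $U$. Hence there are arbitrarily large $a<b$ such that $\|x^a-x^*\|\le\eta$, the points $x^a,\dots,x^{b-1}$ lie in $U$, and $x^b\notin U$. By Step B, $r_k=r_a$ for $a\le k\le b$. Define

$$\Phi_a(t):=\int_0^t\min\{r_a,\ \sqrt S\,e^{-z/(2q)}\}\,dz.$$

The integrand is nonincreasing. So (3.6) bounds the length of each centering step in $[a,b)$ by $8(\Phi_a(B_k)-\Phi_a(B_{k+1}))$. A level step increases $\Phi_a(B_k)$ by at most $r_a\ln 2$, which (3.5) controls. Summing gives

$$\eta\le\sum_{k=a}^{b-1}\|x^{k+1}-x^k\|\le8\Phi_a(\infty)+\frac{16}\sigma(\tau_a-\tau_*).$$

As $a\to\infty$ we have $r_a\to0$, so $\Phi_a(\infty)\to0$ by dominated convergence. The right side tends to zero, a contradiction.

(ii) This follows from (i) and Remark 2.1.

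(iii) At a shrinking step $\mu_k=r_{k+1}^2$ and $\mu_k/r_k\le r_{k+1}$. The first claim therefore follows from (2.6) and (2.8).

Let a subsequence of these iterates tend to $x^*$. We may assume that $\hat\lambda_I^k\to\lambda_I^*$. Then $\sum_I\lambda_i^*=1$ and $\lambda_i^*(F(x^*)-f_i(x^*))=0$ for $i\in I$. By (2.6), $\hat\lambda_j^k\to0$ for $j\in J\setminus J(x^*)$. Hence

$$\sum_{j\in J(x^*)}\hat\lambda_j^kg_j^k\to-\sum_{i\in I}\lambda_i^*\nabla f_i(x^*),$$

and CCP supplies the remaining multipliers. □

We turn to strong convergence. The next assumption takes the place of the second-order conditions. It holds for real analytic data and for semialgebraic data.

**Assumption 3.2.** The graph of each $f_i$ is subanalytic.

We use the following facts about globally subanalytic sets [17, 18].

- They include all semialgebraic sets and all bounded subanalytic sets. Anything defined from them by a first-order formula, such as a derivative or an infimum, is again globally subanalytic.
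- Such a subset of $\mathbb R$ is a finite union of points and intervals.
- A globally subanalytic family of nonempty sets has a globally subanalytic selection.
- Near $0$, a globally subanalytic function on $(0,t_0)$ is either identically zero or the sum of a convergent Puiseux series.

In particular, let $\psi$ be such a function. If $\psi>0$, then $|\psi'|/\psi=O(1/t)$. If $\psi$ is bounded, then $\psi'=O(t^{-\alpha})$ for some $\alpha\in[\frac12,1)$.

Put $h_k:=\tau_k-\tau_*$, which is positive for $k\ge k_0$ by Lemma 3.1(i).

**Lemma 3.2.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold. There are $c,a>0$ and $\alpha\in[\frac12,1)$ such that, for all large $k$:*

(i) *$r_{k+1}\ge c\,h_k^\alpha$;*

(ii) *$\min_is_i^k\ge c\,r_{k+1}^a$ if $k\in\mathcal L$.*

*Proof.* Let $\Omega$ be an open ball containing the iterates. Let $Z$ be the set of $(x,h,r,u)$ with $x\in\Omega$, $0<h\le h_{k_0}$ and $0<r\le1$, such that all $s_i:=s_i(x,\tau_*+h)$ are positive and

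$$\tfrac12\le u_is_i\le\tfrac32,\qquad\Big\|\sum u_i\nabla f_i(x)\Big\|\le\frac1{2r},\qquad\sum_{i\in T}u_i\le\frac3{2r^2}.$$

Let $Z'\subseteq Z$ be the subset where also $\sum_Tu_i\ge1/(2r^2)$. Both sets are globally subanalytic. For $k\ge k_0$, (2.4) shows that $(x^k,h_k,r_{k+1},u^k)$ lies in $Z$ at level steps, and in $Z'$ at shrinking steps. Along any differentiable curve in $Z$, the chain rule gives

$$\sum u_is_i'=\Big(\sum_{i\in T}u_i\Big)h'-\Big(\sum u_i\nabla f_i(x)\Big)^Tx'.\tag{3.7}$$

Below, $M$ denotes positive constants independent of the curve parameter $t$.

(i) The shrinking steps show that $h$ takes arbitrarily small values on $Z'$. It therefore takes all values in some interval $(0,t_0)$. Let $\beta(t)$ be the infimum of $r$ over the points of $Z'$ with $h=t$. Select a globally subanalytic curve in $Z'$ with $h(t)=t$ and $r(t)\le\beta(t)+t$.

Choose $\alpha\in[\frac12,1)$ with $x'=O(t^{-\alpha})$. Since $u_i|s_i'|\le\frac32|s_i'|/s_i=O(1/t)$, (3.7) gives, for small $t$,

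$$\frac1{2r^2}\le\frac Mt+\frac{Mt^{-\alpha}}r.$$

One of the two terms on the right is at least $1/(4r^2)$. Since $\alpha\ge\frac12$, either case gives $r(t)\ge c_1t^\alpha$ for some $c_1>0$. Hence $\beta(t)\ge c_1t^\alpha-t\ge\frac12c_1t^\alpha$ for small $t$.

This proves (i) at late shrinking steps. Between them $r_{k+1}$ is constant and $h_k$ is nonincreasing, so (i) holds for all large $k$.

(ii) Since $W_k\to\infty$, the function $\min_is_i$ takes arbitrarily small values on $Z$, and hence all values in some interval $(0,t_0)$. Let $\bar\beta(t)$ be the supremum of $r$ over the points of $Z$ with $\min_is_i=t$. Select a globally subanalytic curve in $Z$ with $\min_is_i(t)=t$ and $r(t)\ge\bar\beta(t)/2$.

Choose $\bar\alpha\in[\frac12,1)$ such that $x'$, $h'$ and all $s_i'$ are $O(t^{-\bar\alpha})$. For small $t$, the terms on the left of (3.7) behave as follows.

- If $s_i(t)\to0$, then $s_i'>0$, so $u_is_i'>0$.
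- If $s_i(t)$ has a positive limit, then $u_is_i'=O(t^{-\bar\alpha})$.
- At least one index has $s_i(t)\equiv t$, and its term is at least $1/(2t)$.

Therefore

$$\frac1{2t}-Mt^{-\bar\alpha}\le\frac{Mt^{-\bar\alpha}}{r^2}.$$

As $r\le1$, this gives $\bar\beta(t)^2\le4r(t)^2\le 16Mt^{1-\bar\alpha}$ for small $t$. Since $\min_is_i^k\to0$, (ii) follows with $a=2/(1-\bar\alpha)$. □

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold, together with one of the following conditions:*

(a) *some accumulation point is isolated in the set of all Fritz John points and singular points;*

(b) *Assumption 3.2 holds.*

*Then $\{x^k\}$ converges to a point $x^*$. Under (b), moreover, $\sum_k\|x^{k+1}-x^k\|<\infty$. In Case A, the limit is a Fritz John point, and it is stationary if CCP holds at $x^*$. In Case B, it is singular.*

*Proof.* (a) The accumulation points of a bounded sequence whose steps tend to zero form a connected set. By Theorem 3.1(i) and (a), this set is a single point.

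(b) For $k\ge k_0$, (3.2), Lemma 2.2(i) and the monotonicity of $r_k$ give

$$\|x^{k+1}-x^k\|\le8(r_kB_k-r_{k+1}B_{k+1})+8r_{k+1}\mathbf 1_{k\in\mathcal L}.$$

For large $k\in\mathcal L$ we have $r_{k+1}^2\le\mu_k=2(h_k-h_{k+1})$. Lemma 3.2(i) and the concavity of $t^{1-\alpha}$ then yield

$$r_{k+1}\le\frac{2(h_k-h_{k+1})}{c\,h_k^\alpha}\le\frac{2}{c(1-\alpha)}\big(h_k^{1-\alpha}-h_{k+1}^{1-\alpha}\big).$$

Both bounds telescope. Thus, for all large $k$,

$$\sum_{p\ge k}\|x^{p+1}-x^p\|\le8r_kB_k+\frac{16}{c(1-\alpha)}h_k^{1-\alpha}<\infty.\tag{3.8}$$

The assertions about $x^*$ follow from Theorem 3.1. □

In [1] the second-order hypotheses serve only to isolate the limit, which corresponds to condition (a). Condition (b) allows continua of solutions and unbounded or empty multiplier sets.

## 4. Complexity Analysis

We now count linear systems. Each iteration solves one system and evaluates the data at no more than one new point.

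**Assumption 4.1.** There are constants $L\ge1$, $S\ge1$ and $\Delta\ge0$ such that:

(i) $\|\nabla f_i(z)-g_i^k\|\le L\|z-x^k\|$ for all $i$ and $k$ whenever $\|z-x^k\|\le1$;

(ii) all slacks are at most $S$, and the total decrease $\sum_{k\in\mathcal L}\mu_k/2$ of the level is at most $\Delta$.

Part (ii) only restricts the range of the function values. If $|f_i(x^k)|\le M_0$ for all $i$ and $k$, one may take $S=2M_0+1$ and $\Delta=3M_0+2$. For a strictly feasible start, one may take $\Delta=F(x^0)+1-\inf_XF$.

Define $B_k$ as before, and define the gain of iteration $k$ by

$$\gamma_k:=\begin{cases}\mu_k/7&\text{at a level step},\\r_k^2\theta_k^2/32&\text{at a centering step},\\0&\text{at a null step}.\end{cases}$$

Let $b_k\ge0$ be the increase, if any, that Step 4 of iteration $k$ causes in $\sum\ln(S/s_i)$. At most $l$ of the $b_k$ are nonzero.

**Lemma 4.1.** *Suppose that Assumptions 2.1 and 4.1 hold. Then $\nu_k<2L$ for all $k$, there are at most $\log_2(2L)$ null steps, and*

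$$\sum_{k\ge0}\gamma_k\le\Delta+\frac1{2q}\Big(B_0+\sum_{k\ge0}b_k\Big).\tag{4.1}$$

*Proof.* Since $\omega_k\le L\rho_k\theta_k/4$ and $W_k\rho_k^2\le1/\nu_k$, we have $4W_k\rho_k\omega_k\le L\theta_k/\nu_k$. By Lemma 2.2(iii), $\nu_k$ is doubled only when $\nu_k<L$. This proves the first two claims.

Next we show that

$$\gamma_k\le\frac{\mu_k}2\mathbf 1_{k\in\mathcal L}+\frac12\big(r_k^2B_k-r_{k+1}^2B_{k+1}\big)+\frac{b_k}{2q}.$$

Recall that $r_k^2\le1/q$. At a centering step the inequality follows from (2.7), and at a null step it is trivial. At a level step, $B_{k+1}\le B_k+\ln2+b_k$, $B_k\ge0$ and $r_{k+1}^2\le\min\{r_k^2,\mu_k\}$. So the right side is at least $\mu_k(1-\ln2)/2\ge\mu_k/7$. Summing over $k$ gives (4.1). □

For an accuracy $\varepsilon>0$, consider the test

$$\delta_k\le\frac12,\qquad\frac{2\delta_k}{\rho_kW_k}\le\varepsilon,\qquad\frac3{W_k}\le\varepsilon^2.\tag{4.2}$$

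If it holds, then by (2.5) and (2.8) the point $x^k$ is $\varepsilon$-singular in Phase I, and is a strictly feasible $\varepsilon$-Fritz John point in Phase II.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 4.1 hold, and that $\kappa>0$ or $x^0$ is strictly feasible. Put*

$$s_0:=\min\{1,\ |f_j(x^0)|,\ j\in C_0\},\qquad\Lambda:=\ln(S/s_0)+\ln(1+1/\kappa),$$

*where the last term is omitted if $x^0$ is strictly feasible. Then, for every $\varepsilon>0$, the test (4.2) holds at some iteration*

$$k\le768\,L\,(\Delta+\Lambda)\max\{\varepsilon^{-2},\ q\}+\log_2(2L).\tag{4.3}$$

*Proof.* Each index contributes at most $\ln(S/s_0)$ to $B_k$ when it first enters $E_k$. A transfer in Step 4 replaces the slack $\tau-f_j$ by $-f_j>\kappa\tau$, so it adds at most $\ln(1+1/\kappa)$. Hence $B_0+\sum b_k\le q\Lambda$, and (4.1) gives

$$\sum_{k\ge0}\gamma_k\le\Delta+\Lambda.\tag{4.4}$$

Replacing $\varepsilon$ by $\min\{\varepsilon,q^{-1/2}\}$, we may assume that $\varepsilon\le r_0$. Suppose that (4.2) fails for all $k<K$.

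At a shrinking step we have $\delta_k\le\frac12$ and $1/W_k\le\mu_k=r_{k+1}^2$. Also $2\delta_k/(\rho_kW_k)\le1/(r_kW_k)\le r_{k+1}$. So the test would hold there if $3r_{k+1}^2\le\varepsilon^2$. Consequently

$$r_k\ge\varepsilon/\sqrt3\qquad(k\le K).$$

Every level step $k<K$ therefore has $\gamma_k\ge r_{k+1}^2/7\ge\varepsilon^2/21$.

Now let $k<K$ be a centering step. We claim that $r_k^2\theta_k^2\ge\varepsilon^2/(24L)$. If $\delta_k>\frac12$, this follows from $r_k^2\theta_k^2\ge\varepsilon^2/12$. Otherwise $\rho_k/(2r_k)<\theta_k=\delta_k\le\frac12$. Then $\rho_k<r_k$, and so

$$\rho_k^2W_k=\frac1{\nu_k}>\frac1{2L}.$$

One of the last two inequalities in (4.2) fails, which leaves two cases.

*Case 1: $3/W_k>\varepsilon^2$.* Then

$$r_k^2\delta_k^2>\frac{\rho_k^2}4>\frac1{8LW_k}>\frac{\varepsilon^2}{24L}.$$

*Case 2: $\delta_k>\varepsilon\rho_kW_k/2$.* Multiplying this by $\delta_k>\rho_k/(2r_k)$ gives

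$$r_k^2\delta_k^2>\frac{\varepsilon r_k\rho_k^2W_k}4>\frac{\varepsilon r_k}{8L}\ge\frac{\varepsilon^2}{24L}.$$

Thus every non-null step before $K$ gains at least $\varepsilon^2/(768L)$. By (4.4) and Lemma 4.1, $K$ is at most the right side of (4.3). □

**Corollary 4.1.** *In addition to the hypotheses of Theorem 4.1, let the iterates lie in a compact set $\Omega$ without singular points. Then Algorithm 2.1 finds a strictly feasible $\varepsilon$-stationary point with $O(\varepsilon^{-2})$ linear systems as $\varepsilon\to0$.*

*Proof.* There is $c\in(0,1]$ such that, for $\varepsilon\le c$, no point of $\Omega$ is $\varepsilon$-singular and every multiplier of an $\varepsilon$-Fritz John point in $\Omega$ has $\sum_I\lambda_i\ge c$. Otherwise a convergent subsequence of points and multipliers would produce a singular point of $\Omega$. For $\varepsilon\le1$, apply Theorem 4.1 with accuracy $c\varepsilon$, and divide the multiplier by $\sum_I\lambda_i$. □

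**Remark 4.1.** (i) The order of (4.3) is optimal as a bound on evaluations. Take $m=1$, $l=0$, $\varepsilon\le1$ and $\Delta_0\ge\max\{1,\ f_1(x^0)-\inf f_1\}$. Then (4.3) is at most an absolute constant times $L\Delta_0\varepsilon^{-2}$. Carmon et al. [19] proved that, in unrestricted dimension, every deterministic method needs at least an absolute constant times $L\Delta_0\varepsilon^{-2}$ evaluations to reach $\|\nabla f_1\|\le\varepsilon$ on some such function with $L$-Lipschitz gradient.

(ii) Complementarity is measured index by index. For $\varepsilon\le1/q$ the sum of the products is at most $\varepsilon$, which is the tolerance used in [6]. Requiring the sum to be at most $\varepsilon^2$ costs a factor $q$ in our bound. In that measure, the bound of [7] has a better dependence on $q$, but it needs MFCQ and a logarithmic factor.

Finally, for subanalytic data we obtain a rate for the iterates and for the unscaled stationarity residual, again without a constraint qualification.

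**Theorem 4.2.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold and that the gradients are locally Lipschitz. Then, for some $\zeta>0$ depending on the problem and the run,*

$$\|x^k-x^*\|+r_k=O(k^{-\zeta}).$$

*In Case A, an $\varepsilon$-stationary point is found within $O(\varepsilon^{-1/\zeta})$ iterations as $\varepsilon\to0$.*

*Proof.* Assumption 4.1 holds by boundedness. Below, $M$ and $c$ denote positive constants independent of $k$.

By Lemmas 3.2(ii) and 2.2(i), $B_{k+1}\le M\ln(2/r_{k+1})$ at all late level steps. The other late steps keep $r_k$ fixed and do not increase $B_k$. After enlarging $M$, we therefore have

$$B_k\le M\ln(2/r_k)\qquad\text{for all }k.\tag{4.5}$$

By (3.1) and $\nu_k<2L$, it follows that $\rho_k^2\ge c\,r_k^p$ for some $p\ge2$.

A centering step has $\gamma_k\ge\rho_k^2/128$ by Lemma 2.2(ii), and a level step has $\gamma_k\ge r_{k+1}^2/7$. So every non-null step $k<K$ gains at least $c\,r_K^p$. By Lemma 4.1, the sum of the gains and the number of null steps are finite. Hence $r_K=O(K^{-1/p})$.

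Combining (3.8), (4.5) and Lemma 3.2(i), we get, for large $k$,

$$\|x^k-x^*\|\le M r_k\ln(2/r_k)+Mr_k^{(1-\alpha)/\alpha}.$$

This proves the first assertion. For the second, let $\varepsilon$ be small and take the first $k$ with $r_{k+1}\le\varepsilon/\sqrt3$. This is a shrinking step of Phase II, so Theorem 3.1(iii) applies. □

## 5. Conclusion

We have given an SSLE-type method of centers for (1.1) that solves one linear system per iteration from an arbitrary starting point. For bounded iterates, its accumulation points are Fritz John or singular points, and they are stationary under the independence hypothesis of [1]. For subanalytic data, the whole bounded sequence converges without any regularity or second-order condition. For Lipschitz gradients and bounded function values, with a positive margin or a strictly feasible start, the method has an explicit complexity bound of optimal order in $\varepsilon$.

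The contribution is theoretical: we report no numerical tests and claim no superlinear rate. It remains open whether a working set and quasi-Newton information can be added without losing these guarantees.
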